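# A Short Proof of the Pareto Characterization for the Projected Multi-objective SVM

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Projected Multi-objective SVM (**PM**) of Liu, Martín-Barragán and Prieto maximizes one geometric margin for each ordered pair of classes. For finite nonempty classes and positive penalty weights, they showed that its Pareto-optimal and weakly Pareto-optimal solutions coincide, and that all of them are given explicitly by the solution of one quadratic program. Their proof uses a minimax scalarization, several reformulations and the KKT conditions. We prove the same result from the fact that a nonempty closed convex set in a Euclidean space has a unique point of least norm. One argument covers both notions of optimality, and it also gives the equation of the Pareto frontier.

*Keywords:* Multi-objective optimization, Support vector machine, Multi-class classification, Pareto frontier

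## 1. Introduction

A support vector machine (SVM) separates two classes by a hyperplane with a large margin (Cortes and Vapnik, 1995). When different errors have different costs, it is natural to give each class its own margin and to maximize these margins simultaneously. The task is then to describe the Pareto-optimal classifiers.

For two classes, Carrizosa and Martin-Barragan (2006) showed that these classifiers form a family of parallel hyperplanes containing the usual SVM. Liu et al. (2021) extended this result to several classes through their Projected Multi-objective SVM (**PM**). Their Theorem 3.3 lists the weakly Pareto-optimal solutions, and their Corollary 3.4 shows that these are all Pareto-optimal. Their proof, the only earlier one we know for **PM**, passes through a weighted minimax problem and its KKT multipliers.

In this paper we prove both statements directly. Every objective of **PM** is a functional margin divided by one common norm. If we hold all the numerators fixed and reduce this norm, all the objectives improve at once. It therefore suffices to find the point of least norm with prescribed functional margins, and to observe that its norm increases strictly with each of them.

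Two of the ingredients are known. Eliminating the intercept and studying the gap between the classes as a function of the normal vector is classical; see Vapnik (1998), Bennett and Bredensteiner (2000) and, recently, Günther and Steinbach (2026). Passing from equal to unequal margins by a rescaling and a shift of the intercept appears in Li and Shawe-Taylor (2003). Our contribution is the direct comparison at fixed functional margins, which takes the place of scalarization.

Section 2 recalls the model, and Section 3 contains the whole proof. Section 4 compares it with the earlier one, and Section 5 concludes.

## 2. Multi-class classification and the projected model

Let $G=\{1,\dots,m\}$, $m\ge2$, index the classes. The training objects of class $p$ form a finite nonempty family $I_p$ of points of $\mathbb R^l$. Weights $c^{pq}>0$ are given for all $p\ne q$ in $G$. No separability is assumed.

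For each pair $p<q$ the variables are a row vector $\omega^{pq}\in\mathbb R^l$, an intercept $b^{pq}$, and slack vectors $\xi^{pq}=(\xi^{pq}_x)_{x\in I_p}$ and $\xi^{qp}=(\xi^{qp}_x)_{x\in I_q}$. We write $z=(\omega,b,\xi)$ for all the variables together, and put

$$
u^{pq}=(\omega^{pq},\xi^{pq},\xi^{qp}),\qquad
\|u^{pq}\|_c^2=\|\omega^{pq}\|^2+c^{pq}\|\xi^{pq}\|^2+c^{qp}\|\xi^{qp}\|^2,\qquad
N(z)=\Big(\sum_{p<q}\|u^{pq}\|_c^2\Big)^{1/2}.
$$

Thus $N(z)$ is the quantity $\|(\omega,\sqrt C\xi)\|$ of Liu et al. (2021). The vector $a(z)$ of *functional margins* has, for each $p<q$, the two entries

$$
a^{pq}(z)=\min_{x\in I_p}\big(\omega^{pq}x+b^{pq}+\xi^{pq}_x\big),\qquad
a^{qp}(z)=\min_{x\in I_q}\big(-\omega^{pq}x-b^{pq}+\xi^{qp}_x\big).
$$

Inequalities between vectors are read entry by entry. The single-objective SVM with quadratic loss is

$$
\min_z\ N(z)^2\qquad\text{s.t.}\quad a(z)\ge1,\quad \xi\ge0, \tag{1}
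$$

and **PM** is the problem of maximizing the vector of *geometric margins*:

$$
\max_z\ \varrho(z)=\frac{a(z)}{N(z)}\qquad\text{s.t.}\quad a(z)>0,\quad \xi\ge0. \tag{2}
$$

These are problems (1) and (3) of Liu et al. (2021). The denominator in Eq. (2) is positive at feasible points, since $N(z)=0$ would give $a^{12}(z)+a^{21}(z)=0$.

A feasible point $z$ of **PM** is called

- *Pareto-optimal* if no feasible $z'$ has $\varrho(z')\ge\varrho(z)$ and $\varrho(z')\ne\varrho(z)$;
- *weakly Pareto-optimal* if no feasible $z'$ has $\varrho(z')>\varrho(z)$.

The first property implies the second.

We use one standard fact: a nonempty closed convex subset of a finite-dimensional inner product space has exactly one point of least norm. Existence follows from compactness. Uniqueness holds because the midpoint of two distinct vectors of equal norm is shorter than both.

## 3. Pareto-optimal solutions of the projected multi-objective SVM

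We first minimize the denominator of Eq. (2) with the numerators prescribed.

**Lemma 3.1.** *Eq. (1) has a unique optimal solution $(\omega_1,b_1,\xi_1)$, and all its blocks $u_1^{pq}$ are nonzero. For every vector $\alpha=(\alpha^{pq})_{p\ne q}>0$, the unique minimizer of $N(z)$ subject to $a(z)=\alpha$ and $\xi\ge0$ is the point $z[\alpha]$ given by*

$$
u^{pq}=\frac{\alpha^{pq}+\alpha^{qp}}2\,u_1^{pq},\qquad
b^{pq}=\frac{\alpha^{pq}-\alpha^{qp}}2+\frac{\alpha^{pq}+\alpha^{qp}}2\,b_1^{pq},\qquad p<q. \tag{3}
$$

*Proof.* In both problems, $N^2$ is a sum over pairs and each constraint involves only one pair. We may therefore fix $p<q$ and write $u,b$ for $u^{pq},b^{pq}$. The two functional margins are $f(u)+b$ and $g(u)-b$, where

$$
f(u)=\min_{x\in I_p}(\omega^{pq}x+\xi^{pq}_x),\qquad g(u)=\min_{x\in I_q}(-\omega^{pq}x+\xi^{qp}_x).
$$

As minima of finitely many linear functions, $f$ and $g$ are continuous, concave and positively homogeneous. Hence

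$$
K=\{u:\ \xi^{pq}\ge0,\ \xi^{qp}\ge0,\ f(u)+g(u)\ge2\}
$$

is closed and convex. It contains the point with $\omega^{pq}=0$ and all slacks equal to $1$, and it does not contain $0$. So it has a unique point $u_1\neq0$ of least norm $\|\cdot\|_c$. Moreover $f(u_1)+g(u_1)=2$, since otherwise $tu_1\in K$ for some $0<t<1$.

For nonnegative slacks, the constraints of Eq. (1) read $1-f(u)\le b\le g(u)-1$. Such a $b$ exists exactly when $u\in K$, and for $u=u_1$ the only choice is $b_1=1-f(u_1)$. This proves the first assertion.

Now put $s=(\alpha^{pq}+\alpha^{qp})/2>0$. The two margins equal $\alpha^{pq}$ and $\alpha^{qp}$ exactly when

$$
f(u)+g(u)=2s\qquad\text{and}\qquad b=\alpha^{pq}-f(u).
$$

For nonnegative slacks the first equation forces $u/s\in K$, and it holds at $u=su_1$. The unique minimizer therefore has $u=su_1$ and $b=\alpha^{pq}-s(1-b_1)$, which is Eq. (3). □

The next statement combines Theorem 3.3 and Corollary 3.4 of Liu et al. (2021).

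**Theorem 3.2.** *Let the classes be finite and nonempty, let all $c^{pq}>0$, and let $(\omega_1,b_1,\xi_1)$ solve Eq. (1). Then the weakly Pareto-optimal set and the Pareto-optimal set of **PM** are both equal to*

$$
S=\big\{(\mu\omega_\theta,\mu b_\theta,\mu\xi_\theta):\ \mu>0,\ \theta^{12}=1,\ \theta^{pq}>0\text{ for all }p\ne q\big\},
$$

*where, for $p<q$,*

$$
(\omega_\theta^{pq},\xi_\theta^{pq},\xi_\theta^{qp})=\frac{\theta^{pq}+\theta^{qp}}{2\theta^{pq}\theta^{qp}}\,(\omega_1^{pq},\xi_1^{pq},\xi_1^{qp}),\qquad
b_\theta^{pq}=\frac{\theta^{qp}-\theta^{pq}}{2\theta^{pq}\theta^{qp}}+\frac{\theta^{pq}+\theta^{qp}}{2\theta^{pq}\theta^{qp}}\,b_1^{pq}.
$$

*Proof.* The vectors with entries $\alpha^{pq}=\mu/\theta^{pq}$ range over all $\alpha>0$. Substituting them in Eq. (3) shows that $S=\{z[\alpha]:\alpha>0\}$. By Lemma 3.1, these points are feasible for **PM**.

*Every weakly Pareto-optimal point lies in $S$.* Let $z\notin S$ be feasible, and put $\alpha=a(z)$. By Lemma 3.1, $z[\alpha]$ has the same positive functional margins as $z$, and $N(z[\alpha])<N(z)$. Hence $\varrho(z[\alpha])>\varrho(z)$, so $z$ is not weakly Pareto-optimal.

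*Every point of $S$ is Pareto-optimal.* For $\alpha>0$ let

$$
F(\alpha)=N(z[\alpha])=\frac12\Big(\sum_{p<q}(\alpha^{pq}+\alpha^{qp})^2\,\|u_1^{pq}\|_c^2\Big)^{1/2}.
$$

This function is positively homogeneous. It is strictly increasing in each entry of $\alpha$, because no $u_1^{pq}$ vanishes. By Lemma 3.1, every feasible $z$ satisfies

$$
F(\varrho(z))=\frac{F(a(z))}{N(z)}\le1, \tag{4}
$$

with equality when $z\in S$. If $z\in S$ and a feasible $z'$ had $\varrho(z')\ge\varrho(z)$ and $\varrho(z')\ne\varrho(z)$, then $F(\varrho(z'))>1$, contrary to Eq. (4).

Since Pareto-optimal points are weakly Pareto-optimal, the three sets coincide. □

The proof also identifies the Pareto frontier, that is, the set of margin vectors of Pareto-optimal solutions.

**Corollary 3.3.** *Under the assumptions of Theorem 3.2, the Pareto frontier of **PM** consists of the vectors $r=(r^{pq})_{p\ne q}>0$ with*

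$$
\sum_{p<q}\|u_1^{pq}\|_c^2\,(r^{pq}+r^{qp})^2=4.
$$

*Proof.* We have $\varrho(z[\alpha])=\alpha/F(\alpha)$. By homogeneity, these are exactly the vectors $r>0$ with $F(r)=1$. □

## 4. Comparison with the earlier proof

The hypotheses are the same as in Liu et al. (2021), except that $m=2$ is also allowed. Positive weights and nonempty classes are already needed there to define **PM**, since the definition divides by $\sqrt{c^{pq}}$ and takes minima over $I_p$. No result of that paper is used above. Table 1 shows what replaces each of its steps; the numbers in the middle column refer to that paper.

**Table 1.** The steps of the two proofs

| Step | Liu et al. (2021) | Section 3 |
|---|---|---|
| Reduce to a single objective | Two-way minimax scalarization (Lemma 3.2, Appendix A), then four reformulations (Eqs. (5)–(8)) | Keep the numerators fixed |
| Solve the reduced problem | A nine-line KKT system and a rescaling of its variables and multipliers (Eq. (10)) | $u/s\in K$ |
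| Determine the intercept | A nonzero multiplier and complementary slackness (Eq. (9)) | $b=\alpha^{pq}-f(u)$ |
| Prove Pareto optimality | A further normalization and uniqueness argument (Corollary 3.4) | $F$ is strictly increasing |

The rescaling of Li and Shawe-Taylor (2003) could be used to shorten the second step of the earlier proof. The other three steps would still have to be carried out. Prescribing the functional margins exactly, rather than bounding them from below, is what makes all four immediate.

## 5. Conclusions

We have derived the full description of the Pareto-optimal and weakly Pareto-optimal solutions of **PM** from one least-norm point for each pair of classes, without scalarization or multipliers. The argument also explains the parameters in that description: $\mu/\theta^{pq}$ is the functional margin of class $p$ against class $q$. A feasible point is Pareto-optimal precisely when it has the least norm among the feasible points with the same functional margins.
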